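# The Worst Case of Conjugate Gradients for Optimal Transport: Nearly Tight Bounds under Exact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

MDOT-PNCG (Kemertas, Jepson and Farahmand) solves discrete optimal transport (OT) by lowering the temperature of an entropic regularizer and minimizing each dual problem with preconditioned nonlinear conjugate gradients (PNCG). Its observed iteration counts grow like $\varepsilon^{-1/4}$ to $\varepsilon^{-1}$ in the optimality gap $\varepsilon$, and its convergence theory was left open. We analyze its worst case, assuming exact line search and exact arithmetic.

For small marginal tolerance $\delta$ and inverse temperature $\gamma\gtrsim\log(1/\delta)$, we construct a $6\times6$ problem on which PNCG needs $\Omega(\gamma/\delta)$ iterations. This is the order of the standard guarantee for Sinkhorn's algorithm. We also prove that PNCG always stops within $\widetilde O(\gamma/\delta)$ iterations. The hidden factor is polylogarithmic in $\gamma/\delta$, the initial dual gap and the inverse of the smallest marginal entry.

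The lower bound survives annealing and extrapolated warm starts. Fix any stopping exponent $p\ge1$ and decay rate $q>1$, and let the initial inverse temperature lie between $\log^2(1/\varepsilon)$ and $\varepsilon^{-1/2}$. Then on some problem of size polynomial in $1/\varepsilon$, MDOT-PNCG needs $\Omega(H_{\min}^p/\varepsilon^{1+p})$ iterations to reach gap $\varepsilon$, where $H_{\min}$ is the smaller marginal entropy.

## 1 INTRODUCTION

Many large OT problems are solved through entropic regularization and Sinkhorn's algorithm (Cuturi, 2013). At inverse temperature $\gamma$, this algorithm reaches marginal error $\delta$ in $\widetilde O(\gamma/\delta)$ iterations, which gives an $\varepsilon$-optimal plan in $O(\varepsilon^{-2}\log n)$ iterations (Dvurechensky et al., 2018). Methods with $\widetilde O(1/\varepsilon)$ iterations exist (Jambulapati et al., 2019), but are often slower in practice.

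Kemertas et al. (2023) proposed a solver that beats both kinds of method on their benchmarks. Its outer loop, MDOT, anneals the temperature and extrapolates the dual variables. Its inner loop, PNCG, adds conjugate gradient momentum to the Sinkhorn direction. They list the convergence theory of PNCG as an open direction.

Conjugate gradients give a square-root speedup on quadratics, and the entropic dual is a very special convex function: a sum of exponentials, plus a linear term, whose Hessian changes slowly. One might therefore hope to turn the observed rates into a guarantee. We show that with exact line search this is impossible, and we find the guarantee that does hold. Our contributions, all in exact arithmetic, are as follows.

1. We construct $6\times6$ problems on which PNCG takes $\Omega(\gamma/\delta)$ iterations, for all small $\delta$ and $\gamma\gtrsim\log(1/\delta)$ (Theorem 4.1).
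2. We prove a matching upper bound, up to logarithmic factors, for all positive marginals and all starting points. No restart or safeguard is added to the algorithm (Theorem 4.2).
3. We show that the complete solver needs $\Omega(H_{\min}^p/\varepsilon^{1+p})$ iterations on some problem, whatever its final temperature, when its initial inverse temperature lies in $[\log^2(1/\varepsilon),\varepsilon^{-1/2}]$ (Theorem 4.4). The exponent is $2$ for $p=1$, and $5/2$ for the benchmark setting $p=1.5$.

Sec. 2 specifies the algorithms and Sec. 3 reviews earlier work. Sec. 4 states the results and explains the constructions, and Sec. 5 concludes. The proofs are in the Appendix.

## 2 Background

**Notation and Definitions.** The probability simplex is $\Delta_n$. The row and column sums of a matrix $P$ are $r(P)$ and $c(P)$, and $\mathcal U(r,c)$ is the set of nonnegative matrices with marginals $r,c\in\Delta_n$. Logarithms, square roots and quotients act entrywise, and norms of matrices are entrywise norms. We write $\mathrm{KL}(x|y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$. The smaller of the Shannon entropies of $r$ and $c$ is $H_{\min}$.

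### 2.1 Optimal Transport

Given $C\in[0,1]^{n\times n}$, the OT problem is to minimize $\langle P,C\rangle$ over $\mathcal U(r,c)$. The *optimality gap* of a feasible plan is its cost minus this minimum. For $z=(u,v)$ and $a=(r,c)>0$, the entropic dual objective is

$$
g(z)=\sum_{ij}P_{ij}(z)-\langle z,a\rangle,\qquad P_{ij}(z)=e^{u_i+v_j-\gamma C_{ij}}.
$$

Its gradient is $m-a$, where $m=(r(P),c(P))$. If $z^*$ is a minimizer, then

$$
g(z)-g(z^*)=\mathrm{KL}\big(P(z^*)\,|\,P(z)\big).\tag{1}
$$

Minimizing $g$ amounts to computing the KL projection of the initial plan onto $\mathcal U(r,c)$.

### 2.2 Preconditioned Nonlinear Conjugate Gradients

Let $P_k,m_k,\nabla g_k$ be the plan, marginals and gradient at $z_k$. The *Sinkhorn direction* is $s_k=\log(a/m_k)$, and we put $J_k=\langle a-m_k,s_k\rangle$. This quantity is positive unless $\nabla g_k=0$. PNCG (Kemertas et al., 2023, Alg. 2) iterates

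$$
\mathbf p_0=s_0,\qquad \mathbf p_k=s_k+\beta_k\mathbf p_{k-1},\qquad z_{k+1}=z_k+\alpha_k\mathbf p_k,\tag{2}
$$

with the preconditioned Hestenes–Stiefel coefficient

$$
\beta_k=\frac{\langle\nabla g_k-\nabla g_{k-1},-s_k\rangle}{\langle\nabla g_k-\nabla g_{k-1},\mathbf p_{k-1}\rangle}.
$$

It stops at the first $k\ge0$ for which $\|\nabla g_k\|_1$ is within the tolerance.

Throughout, **$\alpha_k$ is the exact minimizer along the line**. Then $\langle\nabla g_k,\mathbf p_k\rangle=-J_k<0$, so the algorithm's reset for non-descent directions is never used. The denominator of $\beta_k$ equals $J_{k-1}$, and the line minimizer exists and is unique by (1). Hence a sequence of the form (2) with nonzero gradients is the PNCG run if and only if

$$
\langle\nabla g_k,\mathbf p_{k-1}\rangle=0,\qquad
\langle\nabla g_k-\nabla g_{k-1},\mathbf p_k\rangle=0\qquad(k\ge1).\tag{3}
$$

The sequence of plans depends only on $P_0$, $r$ and $c$.

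### 2.3 Mirror Descent Optimal Transport

MDOT (Kemertas et al., 2023, Alg. 1) has parameters $p\ge1$, $q>1$ and $\gamma_{\rm i}\le\gamma_{\rm f}$. Its stages use $\gamma_1=\gamma_{\rm i}$ and $\gamma_{t+1}=\min(q\gamma_t,\gamma_{\rm f})$. At inverse temperature $\gamma$, it sets

$$
\varepsilon_{\rm d}(\gamma)=\frac{H_{\min}}{\gamma^p},\qquad
(\tilde r,\tilde c)=\Big(1-\frac{\varepsilon_{\rm d}}4\Big)(r,c)+\frac{\varepsilon_{\rm d}}{4n}\mathbf 1,
$$

and runs PNCG on the smoothed marginals $(\tilde r,\tilde c)$ with tolerance $\varepsilon_{\rm d}/2$.

Let $z^{(t)}$ be the output of stage $t$. Stage 1 starts from $z^{(0)}=(\log\tilde r,\log\tilde c)$, and stage $t+1$ starts from

$$
z^{(t)}+\frac{\gamma_{t+1}-\gamma_t}{\gamma_t-\gamma_{t-1}}\big(z^{(t)}-z^{(t-1)}\big).
$$

The first extrapolation uses $\gamma_0=0$, as made explicit by Kemertas et al. (2025).

The last plan is rounded onto $\mathcal U(r,c)$ by the procedure of Altschuler et al. (2017). It scales down overfull rows, then overfull columns, and adds a multiple of the outer product of the remaining deficits.

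## 3 Related Work

Kemertas et al. (2023) show that the Sinkhorn direction is a descent direction and evaluate PNCG experimentally. Kemertas et al. (2025) replace PNCG by a truncated Newton method, partly because that method is easier to analyze. We know of no earlier upper or lower complexity bound for PNCG.

Sinkhorn's algorithm is much better understood; see Dvurechensky et al. (2018), He (2026) and Wang (2026), and see Chizat (2024) for annealing. Chen and Xu (2026) prove global linear convergence, with an instance-dependent rate, for a safeguarded momentum variant, and local acceleration for its momentum iteration. These results do not cover the iteration (2).

For general smooth strongly convex functions, nonlinear conjugate gradients need not accelerate (Nemirovski and Yudin, 1983). The closest quantitative work is by Das Gupta et al. (2023). They prove rates under exact line search and compute examples, covering up to four iterations, on which the methods do no better than gradient descent. Their examples are free to use any convex interpolant of the iterates. Here the objective must be an entropic transport dual, the preconditioner changes with the iterate, and a problem of fixed size must stay hard for arbitrarily many iterations.

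We borrow several ideas:

- Periodic trajectories were used against conjugate gradients on nonconvex functions by Powell (1984), and against the heavy-ball method by Lessard et al. (2016) and Goujaud et al. (2023).
- Continuing a prescribed trajectory from a singular limit is in the spirit of the anti-integrable limit of Aubry and Abramovici (1990). Our continuation is a standard shadowing argument.
- Our upper bound quantifies the principle that short steps make this type of method restart itself (Powell, 1977; Gilbert and Nocedal, 1992). Its final counting step follows Dvurechensky et al. (2018).

## 4 A Worst-Case Analysis of MDOT-PNCG

### 4.1 The Cost of One KL Projection

**Theorem 4.1.** *There are absolute constants $K,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $\gamma\ge K\log(1/\delta)$, there are $C\in[0,1]^{6\times6}$ and $r,c\in\Delta_6$, with all marginal entries at least $\delta^2$, such that PNCG with exact line search from $z_0=0$ satisfies*

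$$
\|\nabla g_k\|_1>\delta\qquad\text{for all }k\le\frac{\gamma}{K\delta}.
$$

**Theorem 4.2.** *Let $C\in[0,1]^{n\times n}$, $\gamma\ge1$ and $0<\delta\le1$. Suppose all entries of $r,c\in\Delta_n$ are at least $a_{\min}>0$. For any $z_0$, put*

$$
G_0=g(z_0)-\min g,\qquad L=\log\frac{\gamma(3+G_0)}{\delta\,a_{\min}}.
$$

*PNCG with exact line search reaches $\|\nabla g\|_1\le\delta$ within $O(L^4\gamma/\delta)$ iterations. The implied constant is absolute.*

In Theorem 4.1, (1) gives $G_0=O(\gamma)$, so $L=O(\log(\gamma/\delta))$. The two bounds therefore agree up to a polylogarithmic factor.

The difficulty in Theorem 4.2 is that a single step can change entries of the plan, and hence the preconditioner, by enormous factors. We show in Appx. A.2 that two consecutive steps with little progress force the second one to be short. A run of short steps erases the momentum in $O(L)$ iterations, and after that a short step is impossible.

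### 4.2 An Orbit with Bounded Momentum

The hard problem has two *heavy* indices $A,B$ and four *light* indices $0,1,2,3$. Let

$$
b=\frac{\sqrt5-1}{2},\qquad\text{so that }b+b^2=1.
$$

For a small absolute constant $\eta$, put $\mu=\delta^2/\eta^2$, $\mu_0=\mu_1=\mu_2=\mu$ and $\mu_3=2b^3\mu$. The marginals are $r^\circ_i=c^\circ_i=\mu_i$ for light $i$, and

$$
r_A^\circ=\frac{1+\delta}2-\sum_i\mu_i,\quad
c_A^\circ=\frac{1-\delta}2-\sum_i\mu_i,\quad
r_B^\circ=\frac{1-\delta}2,\quad
c_B^\circ=\frac{1+\delta}2.\tag{4}
$$

Mass $\delta$ must travel from $A$ to $B$ through an expensive entry. This requires the heavy potentials to move a distance of order $\gamma$, while their Sinkhorn direction has size $\delta$. To do better than $\gamma/\delta$ iterations, PNCG must take long steps or build up momentum.

The *oscillators* $0,1,2$ prevent both. The potential of oscillator $i$, measured relative to $A$, moves between two exponential walls formed by $P_{iA}$ and $P_{Ai}$. In rescaled units, one crossing looks as follows.

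| Time | Role | Sinkhorn direction | Search direction |
|---|---|---|---|
| $k$ | launches from one wall | $\ell$ | $\ell$ |
| $k+1$ | coasts | $0$ | $w=\beta\ell$ |
| $k+2$ | halts at the other wall | $-h$ | $\beta w-h=0$ |

At time $k+3$ the oscillator launches back. The three oscillators take turns, so that each role is filled at every iteration.

Let $\pi$ be the speed of the heavy potentials in units of $\delta$. In a steady state $\pi=1+\beta\pi$, and the two conditions (3) become

$$
\pi=hw,\qquad \ell(\ell-h)=\ell w.
$$

The second says $1-\beta^2=\beta$. Thus $\beta=b<1$, and the speed $\pi=1/(1-b)$ stays bounded. Index $3$, the *starter*, pushes two oscillators at time $0$ and then recoils out of their way. It lets PNCG enter this motion from $\mathbf p_0=s_0$.

To state the exact version, call $\{A,0,1,2\}$, $\{B\}$ and $\{3\}$ the *clusters*. A pair $(i,j)$ is *inner* if both indices lie in one cluster, or if it is $(3,1)$ or $(3,2)$. All other pairs are *outer*.

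**Proposition 4.3.** *There are absolute constants $\eta,\delta_0,K_0>0$ such that, for $0<\delta\le\delta_0$ and $\Lambda\ge K_0\log(1/\delta)$, some positive $6\times6$ matrix $P^\circ$ has the following properties.*

1. *The entries $P^\circ_{AA}$ and $P^\circ_{BB}$ equal $\frac12+O(\delta^2)$. The other inner entries lie between $\delta^4$ and $O(\delta^2)$. The outer entries are $\Theta(e^{-\Lambda})$.*
2. *PNCG with exact line search, initial plan $P^\circ$ and marginals (4) has $\|\nabla g_k\|_1\ge2\delta-O(\delta^2)$ for all $k\le\Lambda/(K_0\delta)$.*

The proof is in Appx. A.1. Theorem 4.1 follows by taking $\Lambda=\gamma/2$ and $C=-\gamma^{-1}\log P^\circ$, whose entries lie in $[0,1]$ by the first statement.

### 4.3 Annealing and Warm-starting

Annealing might seem to protect PNCG from a bad starting point such as $P^\circ$. In fact, the warm start can produce exactly that point.

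**Theorem 4.4.** *Fix $p\ge1$ and $q>1$. For every sufficiently small $\varepsilon$ and every*

$$
\log^2(1/\varepsilon)\le\gamma_{\rm i}\le\varepsilon^{-1/2},
$$

*there is an OT problem with $C\in[0,1]^{n\times n}$, $n=\varepsilon^{-\Theta(1)}$ and $H_{\min}\ge\log n-1$ for which the following holds. For every $\gamma_{\rm f}\ge\gamma_{\rm i}$, MDOT-PNCG with exact line search either returns a plan with optimality gap greater than $\varepsilon$, or performs*

$$
\Omega\big(H_{\min}^{\,p}/\varepsilon^{1+p}\big)
$$

*PNCG iterations. The implied constants depend only on $p$ and $q$.*

The proof, in Appx. A.3, replaces each of the six indices by a large block. A small fraction of the entries in each block is made cheaper than the rest. These entries have almost no effect at high temperature, but they let us prescribe the block masses at one chosen late stage. The imbalance $\delta$ stays below the tolerance until that stage, so MDOT does nothing to correct it earlier.

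For $p=1$, the lower bound is $\Omega(\varepsilon^{-2}\log n)$, the order of the guarantee for Sinkhorn's algorithm without annealing. For $p>1$, the tighter stopping rule makes the worst case polynomially larger than that guarantee.

### 4.4 Scope of the Results

**Line search.** The implementation of Kemertas et al. (2023) accepts steps that satisfy approximate Wolfe conditions. Exact steps satisfy these conditions for the usual parameter choices. The lower bounds therefore limit any analysis that uses only those conditions. We do not analyze their particular bisection–secant routine.

**Precision.** The slow orbit is unstable. By continuity, Theorem 4.1 holds on a neighborhood of the constructed costs, and hence for some rational costs, but that neighborhood may be very small. We make no claim about floating-point runs or typical inputs.

**Parameters.** The hard problems depend on the target accuracy, so they do not conflict with asymptotic rates on a fixed problem. Theorem 4.4 does not cover a value of $\gamma_{\rm i}$ that stays constant as $\varepsilon\to0$.

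## 5 CONCLUSION

With exact line search, the worst-case cost of a PNCG projection is $\gamma/\delta$ iterations up to logarithmic factors. The method keeps Sinkhorn's guarantee, up to those factors, and cannot improve on it even for $6\times6$ problems. For the initial temperatures in Theorem 4.4, annealing and extrapolation do not remove the obstruction.

An explanation of the observed speedups must therefore use something that our setting leaves out, such as geometric costs, random perturbations of the input, or details of the line search. It remains open whether a stable slow orbit exists, and whether Theorem 4.2 extends to approximate Wolfe steps.

# Appendix

- Appx. A.1 constructs the slow orbit (Proposition 4.3).
- Appx. A.2 proves the upper bound (Theorem 4.2).
- Appx. A.3 embeds the orbit in a run of MDOT (Theorem 4.4).

Auxiliary notation is local to each subsection.

## A Proofs

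### A.1 Proof of Proposition 4.3

We write the whole run as one system of equations, solve its limit as $\eta\to0$, and perturb that solution. The following lemma gives a perturbation bound that does not depend on the length of the run.

**Lemma A.1.** *Work in finite-dimensional spaces with the maximum norm, and let $0<\rho\le1/(2K^2)$. Let $\mathcal D$ be a linear map with a linear right inverse $\mathcal R$ of norm at most $K$. Suppose that $\|F(Y^*+Y)-\mathcal DY\|\le K\|Y\|^2$ for $\|Y\|\le\rho$. Then every continuous $\widetilde F$ with $\|\widetilde F-F\|\le\rho/(2K)$ on this ball has a zero in the ball.*

*Proof.* The map $Y\mapsto\mathcal R(\mathcal DY-\widetilde F(Y^*+Y))$ has values of norm at most $K^2\rho^2+\rho/2\le\rho$. By Brouwer's theorem it has a fixed point. Applying $\mathcal D$ to the fixed-point equation gives $\widetilde F(Y^*+Y)=0$. ∎

Assume that $\delta\le e^{-3/\eta}$ and that $\Lambda/\log(1/\delta)$ exceeds a large absolute constant. Put $T=\lfloor c_1\eta^2\Lambda/\delta\rfloor$ for a small absolute constant $c_1$. Until $\eta$ is fixed in Step 6, implied constants are independent of $\eta,\delta,\Lambda$ and $k$. The symbol $o(1)$ refers to $\eta\to0$ and is uniform in everything else.

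**Step 1: coordinates.** Write plans as

$$
P_{ij}=\kappa_{ij}\exp\Big(\frac{\xi_i+\xi_j}2+x_i-x_j\Big),\qquad\kappa_{ii}=\sqrt{r_i^\circ c_i^\circ}.
$$

This corresponds to $u_i=\xi_i/2+x_i$ and $v_i=\xi_i/2-x_i$. In these coordinates,

$$
\begin{aligned}
s_i^x&=\tfrac12\log\frac{r_i^\circ}{c_i^\circ}-\tfrac12\log\frac{r_i(P)}{c_i(P)},
&\partial_{x_i}g&=r_i(P)-c_i(P)-(r_i^\circ-c_i^\circ),\\
s_i^\xi&=-2\xi_i-\log\frac{r_i(P)c_i(P)}{P_{ii}^2},
&\partial_{\xi_i}g&=\tfrac12\big(r_i(P)+c_i(P)-r_i^\circ-c_i^\circ\big).
\end{aligned}\tag{5}
$$

At time $k$, oscillator $k$ launches, oscillator $k-1$ coasts and oscillator $k-2$ halts, with labels taken modulo 3. The crossing launched at time $k$ has sign $e_k$, where $e_{-2}=e_{-1}=e_0=1$ and $e_{k+3}=-e_k$.

**Step 2: unknowns.** The vector $Y$ consists of two numbers $f_1,f_2$ and the sequences in the table below. They are indexed by $0\le k\le T$, except that $\tau_T$ is absent and $\beta_0=0$ is fixed. For the coasting oscillator $i$ we write $w_k=e_{k-1}d_{i,k}$. The reference point $Y^*$ has $f_1=f_2=b^{1/2}$ and the following values.

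| Unknown | $k=0$ | $k\ge1$ |
|---|---|---|
| $\ell_k$ | $b^{-1/2}$ | $b^{-5/2}$ |
| $h_k$ | $b^{1/2}$ | $b^{-1/2}$ |
| $\theta_k$ | $2b-1$ | $2b-1$ |
| $\tau_k$ | $2b^{3/2}$ | $2b^{7/2}$ |
| $\beta_k$ | fixed at $0$ | $1/b$ for $k=1$, then $b$ |
| $d_{A,k},\ d_{B,k}$ | $1$ | $b^{-2}$ |
| $d_{i,k}$, $i$ launching | $e_0b^{-1/2}$ | $e_kb^{-5/2}$ |
| $d_{i,k}$, $i$ coasting | $e_{-1}b^{1/2}$ | $e_{k-1}b^{-3/2}$ |
| $d_{i,k}$, $i$ halting | $0$ | $0$ |
| $\hat\xi_{i,k}$, all six $i$ | $0$ | $0$ |

Restrict $Y$ to a ball about $Y^*$ of small absolute radius. On this ball, $\ell_k,h_k,\tau_k,f_i,d_{A,k},d_{B,k}$ and the $\beta_k$ with $k\ge1$ lie between positive constants. Moreover,

$$
|\theta_k|\le\tfrac12,\qquad\beta_k\le\tfrac23\ \ (k\ge2),\qquad\frac{\tau_0(f_1+f_2)}{2b^3}\ge3.2.
$$

The last quantity equals $2/b>3.23$ at $Y^*$.

Each $Y$ defines a candidate run with steps $\alpha_k=\tau_k/\eta^2$, as follows.

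- Put $\xi_{i,k}=\eta^{1/2}\hat\xi_{i,k}$ for light $i$ and $\xi_{i,k}=\delta^{3/2}\hat\xi_{i,k}$ for heavy $i$. Put $\mathbf p^\xi_{i,k}=(\xi_{i,k+1}-\xi_{i,k})/\alpha_k$ for $k<T$, and $\mathbf p^\xi_{i,T}=0$.
- Put $\mathbf p^x_{A,k}=\delta d_{A,k}$, $\mathbf p^x_{B,k}=-\delta d_{B,k}$, and $\mathbf p^x_{i,k}=\eta d_{i,k}$ for each oscillator.
- For $i\in\{A,B,3\}$, put $x_{i,0}=0$ and $x_{i,k+1}=x_{i,k}+\alpha_k\mathbf p^x_{i,k}$. The starter's direction is defined recursively by $\mathbf p^x_{3,k}=s^x_{3,k}+\beta_k\mathbf p^x_{3,k-1}$.
- For the oscillators, put $x_{i,k}=x_{A,k}+y_{i,k}$, where

$$
y_{i,k}=\begin{cases}
-e_k(\eta^{-1}+\log\ell_k)&i\text{ launching},\\
e_{k-1}\theta_k/\eta&i\text{ coasting},\\
e_{k-2}(\eta^{-1}+\log h_k)&i\text{ halting}.
\end{cases}
$$

The off-diagonal kernel entries are

$$
\kappa_{iA}=\kappa_{Ai}=2\eta\mu e^{-1/\eta}\quad(i=0,1,2),\qquad
\kappa_{3i}=2\eta\mu f_ie^{y_{i,0}}\quad(i=1,2),
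$$

together with $\kappa_{ij}=\delta^3$ for distinct oscillators and $\kappa_{ij}=e^{-\Lambda}$ for outer pairs. All these objects depend continuously on $Y$.

**Step 3: the starter leaves and the outer entries stay small.** By the choice of $T$, both $x_{A,k}$ and $-x_{B,k}$ lie in $[0,\Lambda/8]$. Hence $|x_{i,k}|\le\Lambda/4$ for $i\ne3$. We show by induction that

$$
-\Lambda/4\le x_{3,k}\le-3/\eta\qquad(1\le k\le T).\tag{6}
$$

Suppose that (6) holds at times $1,\dots,k-1$. At all times $j<k$ the outer entries are then $O(e^{-\Lambda/2})$, and (5) gives

$$
s^x_{3,0}=-\eta\Big(\frac{f_1+f_2}{2b^3}+o(1)\Big),\qquad
s^x_{3,j}=-\phi_j+O(e^{-\Lambda/4})\quad(j\ge1).
$$

Here $\phi_j=\frac12\log(1+(P_{31}+P_{32})/P_{33})$, evaluated at time $j$. Since $x_{A,j}\ge0$, we have $0\le\phi_j\le O(\eta e^{x_{3,j}+2/\eta})$.

The coefficient of $s^x_{3,j}$ in $x_{3,k}$ is $\sum_{l=j}^{k-1}\alpha_l\beta_{j+1}\cdots\beta_l$, which lies between $\alpha_j$ and $O(\eta^{-2})$. The error terms contribute $O(T\eta^{-2}e^{-\Lambda/4})=o(1)$ in total. With $S_k=\eta^{-2}\sum_{1\le j<k}\phi_j$, we obtain

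$$
-O(\eta^{-1}+S_k)\le x_{3,k}\le-3/\eta-c_2S_k
$$

for an absolute constant $c_2>0$. The same bound holds at earlier times, so $S_{j+1}-S_j\le e^{-c_2S_j}$ for small $\eta$. Therefore $e^{c_2S_j}$ grows by $O(1)$ per step, and $S_k=O(\log T)$. Finally, $\eta^{-1}+\log T=O(\log(\Lambda/\delta))$, so our assumption on $\Lambda$ gives (6).

In particular, $P_{31}$ and $P_{32}$ are $o(\eta\mu)$ for $k\ge1$. Outer entries and entries between distinct oscillators are $o(\eta\mu)$ at all times.

**Step 4: the limiting equations.** Define $\sigma_{A,k}=\sigma_{B,k}=1$. For the launching, coasting and halting oscillators, define $\sigma_{i,k}$ to be $e_k\ell_k$, $0$ and $-e_{k-2}h_k$ respectively. At time $0$, add $f_i$ to $\sigma_{i,0}$ for $i=1,2$. Put $\sigma_{3,0}=-(f_1+f_2)/(2b^3)$ and $\sigma_{3,k}=0$ for $k\ge1$.

Every off-diagonal entry is $O(\eta\mu)=O(\delta^2/\eta)$, and $P_{ii}=\mu_i(1+O(\sqrt\eta))$ for light $i$. Substitution in (5) gives, for light $i$,

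$$
\begin{aligned}
s_i^x&=\eta(\sigma_i+o(1)),&-\partial_{x_i}g&=2\eta\mu_i(\sigma_i+o(1)),\\
s_i^\xi&=-2\xi_i+O(\eta),&\partial_{\xi_i}g&=O(\mu\sqrt\eta).
\end{aligned}
$$

For heavy $i$, both $s_i^x$ and $-\partial_{x_i}g$ equal $\pm\delta(1+o(1))$, with the plus sign for $A$. Also $s_i^\xi=-2\xi_i+O(\delta^2/\eta)$ and $\partial_{\xi_i}g=O(\delta^{3/2})$.

The $\xi$-components of the directions are $O(\eta^{5/2})$ for light indices and $O(\eta^2\delta^{3/2})$ for heavy ones. They therefore contribute $o(\delta^2)$ to the inner products in (3).

The candidate is a PNCG run once the remaining relations in (2) and (3) hold. Let $\widetilde F(Y)$ list their residuals, normalized up to sign as follows.

- Divide the direction recursion for $\xi_i$ by $\eta^{1/2}$ for light $i$, and by $\delta^{3/2}$ for heavy $i$.
- Divide the direction recursion for $x_i$ by $\eta$ for oscillators, and by $\delta$ for heavy $i$.
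- Multiply the oscillators' position equations, $y_{i,k+1}-y_{i,k}=\alpha_k(\mathbf p^x_{i,k}-\mathbf p^x_{A,k})$, by $\eta$.
- Divide both equations in (3) by $2\delta^2$.

Then $\widetilde F=F+o(1)$ uniformly on the ball, where $F=0$ is the following system. For $0\le k\le T$,

$$
2\hat\xi_{i,k}=0\quad(\text{all }i),\qquad d_{i,k}=\sigma_{i,k}+\beta_kd_{i,k-1}\quad(i\ne3).\tag{7}
$$

For $0\le k<T$,

$$
\tau_kd_{i,k}=\begin{cases}
e_k(1+\theta_{k+1})&i\text{ launching},\\
e_{k-1}(1-\theta_k)&i\text{ coasting},\\
0&i\text{ halting}.
\end{cases}\tag{8}
$$

For $1\le k\le T$, with weights $\omega_A=\omega_B=\frac12$ and $\omega_0=\omega_1=\omega_2=1$,

$$
\sum_{i\ne3}\omega_i\sigma_{i,k}d_{i,k-1}=0,\qquad
\sum_{i\ne3}\omega_i(\sigma_{i,k}-\sigma_{i,k-1})d_{i,k}
=\mathbf 1_{k=1}\,\beta_1\frac{(f_1+f_2)^2}{2b^3}.\tag{9}
$$

The last term is the contribution of the starter. Each component of $F$ is one of finitely many fixed polynomials in a bounded number of unknowns. The quadratic remainder bound in Lemma A.1 therefore holds for $\mathcal D=DF(Y^*)$, uniformly in $T$, once we check that $F(Y^*)=0$.

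**Step 5: the limit has a solution and a bounded right inverse.** By (8), the halting direction is zero. By (7), the launching direction is then $e_k\ell_k$. Put $\pi_k=(d_{A,k}+d_{B,k})/2$. At time $0$, the equations give $h_0=f_1$, $w_0=f_2$ and $\pi_0=1$. For $k\ge1$, (7) and the first equation of (9) give

$$
\pi_{k-1}=h_kw_{k-1},\qquad h_k=\beta_kw_{k-1},\qquad
w_k=\beta_k\ell_{k-1},\qquad\pi_k=1+\beta_k\pi_{k-1}.\tag{10}
$$

These determine $h_k,\beta_k,w_k,\pi_k$ in that order, and they imply $\pi_k=1+h_k^2$. The second equation of (9) determines $\ell_k$. For $k=1$ the result is

$$
h_1=\frac1{f_2},\qquad w_1=\frac{\ell_0}{f_2^2},\qquad
\ell_1^2=\frac1{f_2^2}\Big(\ell_0^2+\frac{(f_1+f_2)^2}{2b^3}\Big).\tag{11}
$$

For $k\ge2$ it is

$$
h_k=\frac{1+h_{k-1}^2}{w_{k-1}},\qquad
w_k=\frac{h_k\ell_{k-1}}{w_{k-1}},\qquad
\ell_k(\ell_k-h_{k-1})=\ell_{k-1}w_k.\tag{12}
$$

The remaining equations are $\hat\xi=0$, $d_{A,0}=d_{B,0}$ and

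$$
\tau_k=\frac{1+\theta_{k+1}}{\ell_k},\qquad
\theta_k=1-\frac{w_k}{\ell_k}(1+\theta_{k+1}),\qquad
d_{A,k}-d_{B,k}=\beta_k(d_{A,k-1}-d_{B,k-1}).\tag{13}
$$

The identities $b+b^2=1$ and $b^3+2b^2=1$ show that $Y^*$ satisfies (10)–(13). Thus $F(Y^*)=0$.

Now consider the linear system $DF(Y^*)\dot Y=E$ with $\|E\|\le1$, and perform the same eliminations. Each uses a bounded number of equations at neighboring times and a fixed nonzero pivot. We obtain the linearizations of (11)–(13), with bounded inhomogeneous terms that are linear in $E$.

Let $Z_k$ be the variation of $(\log h_k,\log w_k,\log\ell_k)$. Then (12) becomes $Z_k=MZ_{k-1}+E_k'$, where $\|E_k'\|=O(1)$ and

$$
M=\begin{pmatrix}2b&-1&0\\2b&-2&1\\3b^3&-2b^2&2b^2\end{pmatrix},\qquad
\det(\zeta I-M)=\zeta^3-(2-4b^3)\zeta+3b^3.
$$

This polynomial equals $7b^3-1>0$ at $\zeta=1$ and $1-b^3>0$ at $\zeta=-1$. It therefore has a real root below $-1$. The product of the other two roots has modulus less than $3b^3<1$, so they are not a conjugate pair on the unit circle. Hence $M$ has no eigenvalue of modulus one.

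Solve the recursion forward from zero on the stable subspace of $M$, and backward from zero on its unstable subspace. Geometric summation gives a solution with $\max_k\|Z_k\|=O(1)$.

This choice prescribes $Z_1$. The map $(f_2,\ell_0,f_1)\mapsto(h_1,w_1,\ell_1)$ in (11) has a triangular Jacobian with nonzero diagonal. Bounded variations of $f_2,\ell_0,f_1$ therefore produce the prescribed $Z_1$.

It remains to solve the linearization of (13). Since $w_k/\ell_k=b$ at $Y^*$, the recursion for $\theta$ contracts backward in time, and we start it from $\dot\theta_T=0$. The recursion for $d_A-d_B$ contracts forward for $k\ge2$. All other variations are recovered by the eliminations above. Every choice is linear in $E$, so $DF(Y^*)$ has a right inverse whose norm is bounded independently of $T$.

**Step 6: conclusion.** Lemma A.1 gives a zero of $\widetilde F$ for all sufficiently small $\eta$. At this zero, the direction recursion for a heavy $\xi_i$ gives

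$$
2\max_k|\xi_{i,k}|\le O(\delta^2/\eta)+O(\eta^2)\max_k|\xi_{i,k}|.
$$

Hence $\xi_{i,k}=O(\delta^2/\eta)$ for $i=A,B$.

Now fix $\eta$ and absorb it into the constants. For $k\le T$, (5) gives

$$
\|\nabla g_k\|_1\ge|\partial_{x_A}g|+|\partial_{x_B}g|=2\delta-O(\delta^2).
$$

The gradients are thus nonzero, and by (3) the candidate is the PNCG run from its initial plan $P^\circ$. This proves the second statement. The first follows from the definition of $\kappa$, the bound on $\xi$, and $|x_{i,0}|\le\eta^{-1}+O(1)$. ∎

### A.2 Proof of Theorem 4.2

Put $X=e^L$, so that $X\ge n$ and $L\ge1$. For a vector $\mathbf p=(\mathbf p^u,\mathbf p^v)$, let $\bar p$ be the matrix with entries $\mathbf p^u_i+\mathbf p^v_j$, and define $\bar s$ in the same way. Write

$$
t_k=\log(P_{k+1}/P_k)=\alpha_k\bar p_k,\qquad D_k=g(z_k)-g(z_{k+1}).
$$

Sums without indices run over matrix entries. Exact line search gives

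$$
J_k=\sum(P_{k+1}-P_k)\bar p_k,\qquad D_k=\mathrm{KL}(P_{k+1}|P_k)\le\alpha_kJ_k.\tag{14}
$$

Let $d(x,y)=\|\sqrt x-\sqrt y\|_2$. We use the elementary bounds $d(x,y)^2\le\mathrm{KL}(x|y)$ and $4d(x,y)^2\le\langle x-y,\log(x/y)\rangle$. Together with the log-sum inequality, they give

$$
d(m_{k+1},m_k)^2\le2D_k,\qquad
\Big\langle m_{k+1}-m_k,\log\frac{m_{k+1}}{m_k}\Big\rangle\le2\alpha_kJ_k,\qquad
d(m_k,a)^2\le\frac{J_k}4.\tag{15}
$$

By Cauchy–Schwarz,

$$
\|\nabla g_k\|_1\le d(m_k,a)\big(d(m_k,a)+2\sqrt2\big)=O\big(J_k+\sqrt{J_k}\big).\tag{16}
$$

In particular, $J_k=\Omega(\delta^2)$ before termination.

Since $g$ decreases, (1) and the log-sum inequality give $\|P_k\|_1\le2+2G_0$ and $s_{k,i}\le1+G_0/a_{\min}$. The form of $P$ also implies $r_i(P)c_j(P)\le e^{2\gamma}P_{ij}\|P\|_1$. Hence, entrywise,

$$
-2L\le s_k\le X,\qquad-O(X)\le\log P_k\le2L.\tag{17}
$$

Finally, for $x,y>0$,

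$$
\sqrt x\,|\log(x/y)|\le\big(2+\log_+(x/y)\big)\,|\sqrt x-\sqrt y|.\tag{18}
$$

This follows from $\log\rho\le\rho-1$, applied to $\sqrt{x/y}$ or its inverse.

**Lemma A.2.** *We have $\beta_{k+1}J_k=B+B'$, where $0\le B\le2\alpha_kJ_k$ and*

$$
|B'|=O\Big(L\sqrt{D_k}\big(\sqrt{D_k}+\sqrt{\min(J_k,J_{k+1})}\big)\Big).
$$

*Moreover, $\|\bar p_k\|_\infty=O(L^2X)$ for all $k$.*

*Proof.* Let $\hat m=\max(m_k,m_{k+1})$ entrywise. Split $\beta_{k+1}J_k=\langle m_{k+1}-m_k,\log(m_{k+1}/a)\rangle$ into

$$
B=\langle m_{k+1}-m_k,\log(m_{k+1}/\hat m)\rangle,\qquad
B'=\langle m_{k+1}-m_k,\log(\hat m/a)\rangle.
$$

The bound on $B$ follows from (15). For $B'$, use $|m_{k+1}-m_k|\le2\sqrt{\hat m}\,|\sqrt{m_{k+1}}-\sqrt{m_k}|$. Then (17), (18) and Cauchy–Schwarz give $|B'|=O(L)\,d(m_{k+1},m_k)\,d(\hat m,a)$. We have

$$
d(\hat m,a)\le d(m_{k+1},m_k)+\min\big(d(m_k,a),d(m_{k+1},a)\big),
$$

so (15) proves the first claim.

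Since $D_k\le\alpha_kJ_k$, it follows that $|\beta_{k+1}|=O(L(\alpha_k+\sqrt{\alpha_k}))$. If $\alpha_kL^2$ is below a small constant, then $|\beta_{k+1}|\le\frac12$. Otherwise $|\beta_{k+1}|=O(L^2\alpha_k)$, and (17) gives $\|\beta_{k+1}\bar p_k\|_\infty=O(L^2\|t_k\|_\infty)=O(L^2X)$. In both cases, $\|\bar p_{k+1}\|_\infty\le\frac12\|\bar p_k\|_\infty+O(L^2X)$. The second claim follows by induction. ∎

**Lemma A.3.** *There is an absolute constant $c_0>0$ such that, for $k\ge1$,*

$$
D_{k-1}\le c_0J_k/L^2\quad\Longrightarrow\quad D_k\ge c_0J_k\min(\alpha_k,L^{-2}).
$$

*Proof.* A long step can make little progress only if its initial slope comes from entries that vanish quickly. Let $R=K'L^2$ for a large absolute constant $K'$, and let $\mathcal E$ be the set of entries with $\bar p_k\le-R$. We first show that

$$
N:=\sum_{\mathcal E}P_k|\bar p_k|\le J_k/2.\tag{19}
$$

Write $t=t_{k-1}$, $D=D_{k-1}$ and $\Psi=\alpha_{k-1}J_{k-1}\ge D$. By (14),

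$$
\Psi=\sum P_k\,t(1-e^{-t})\ge\tfrac12\sum P_k\min(|t|,t^2).\tag{20}
$$

We have $\bar p_k=\bar s_k+\theta t$ with $\theta=\beta_k/\alpha_{k-1}$. By Lemma A.2,

$$
-S/\Psi\le\theta\le2+S/\Psi,\qquad S=O\big(L\sqrt{DJ_k}\big).
$$

Hence either $|\theta|\le2S/\Psi$ or $0<\theta\le4$. Since $\bar s_k\ge-4L$, on $\mathcal E$ we have $\theta t\le\bar p_k/2\le-R/2$. Thus $N\le2\sum_{\mathcal E}P_k|\theta t|$.

Suppose first that $|\theta|\le2S/\Psi$. By (20), the entries with $|t|\ge1$ contribute at most $4|\theta|\Psi\le8S$. On the other entries of $\mathcal E$, use $|\theta t|\le2\theta^2t^2/R$. They contribute at most

$$
\frac{8\theta^2\Psi}R\le\frac{32S^2}{\Psi R}=O(J_k/K').
$$

Suppose instead that $0<\theta\le4$. Then $t\le-R/8\le-2$ on $\mathcal E$, and there $t-1+e^{-t}\ge|t|$. Since $D=\sum P_k(t-1+e^{-t})$, we get $N\le8D$. Choosing $K'$ large and then $c_0$ small proves (19) in both cases.

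By (14), $J_k$ is the sum of the nonnegative terms $P_k\bar p_k(e^{t_k}-1)$. The terms in $\mathcal E$ total at most $N$, so the others total at least $J_k/2$. For every real $x$,

$$
xe^x-e^x+1\ge\frac{x(e^x-1)}{2+\max(-x,0)}.
$$

For $x\ge0$ this is the trapezoid bound on $\int_0^xe^y\,dy$. For $x<0$ it is equivalent to $e^{|x|}\ge1+|x|+x^2/2$. Applying it to $t_k$ outside $\mathcal E$ gives $D_k\ge\alpha_kJ_k/(4+2\alpha_kR)$. Decreasing $c_0$ if necessary completes the proof. ∎

**Lemma A.4.** *There are absolute constants $K_2,\vartheta>0$ such that every window of $\lceil K_2L\rceil$ consecutive iterations before termination contains an index $k$ with $D_k\ge\vartheta J_*/L^2$. Here $J_*$ is the minimum of $J_k$ over the window.*

*Proof.* Suppose not. We choose $K_2$ large and then $\vartheta$ small. The implied constants below depend on neither choice. By Lemmas A.3 and A.2, every index of the window after the first satisfies

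$$
\alpha_k=O(\vartheta/L^2),\qquad\alpha_k\le\tfrac1{20},\qquad|\beta_{k+1}|\le\tfrac14.
$$

*An entrywise bound.* Put $E_k=4L-\log P_k\ge2L$. Each entry of $P_k$ is at most its row sum and its column sum, so (17) gives $|\bar s_k|\le2E_k$. Let $\rho_k$ be the largest entry of $(|\bar p_k|-4E_k)_+$.

Since $E_k\le E_{k+1}+\alpha_k|\bar p_k|$, we have $|\bar p_k|\le8E_{k+1}+2\rho_k$. Therefore

$$
|\bar p_{k+1}|\le4E_{k+1}+\rho_k/2.
$$

So $\rho_k$ at least halves at each step. By Lemma A.2, after $O(L)$ steps we have $|\bar p_k|\le5E_k$ for the rest of the window.

*A mean-square bound.* Put $Q_k^2=\sum P_k\bar p_k^2$. On entries with $E_k\le30L$ we have $|t_k|\le\frac12$, and hence $P_{k+1}\le2P_k$. Every other entry satisfies

$$
P_{k+1}\bar p_k^2\le25X^4E_k^2e^{-3E_k/4}=O(X^{-11}).
$$

There are at most $X^2$ entries, and $J_*=\Omega(X^{-2})$. Thus

$$
\sum P_{k+1}\bar p_k^2\le2Q_k^2+O(J_*).\tag{21}
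$$

By (15), the marginals move a total $d$-distance of $O(K_2\sqrt{\vartheta J_*})$ within the window. At the index attaining $J_*$, their distance from $a$ is at most $\sqrt{J_*}/2$. For small $\vartheta$, we therefore have $d(m_k,a)\le\sqrt{J_*}$ throughout the window. Now (18) gives

$$
\sum P_k\bar s_k^2\le2\langle m_k,s_k^2\rangle=O(L^2J_*).
$$

Together with (21) and $|\beta_{k+1}|\le\frac14$, this yields $Q_{k+1}\le Q_k/2+O(L\sqrt{J_*})$. Since $Q_k\le X^{O(1)}$, another $O(L)$ steps give $Q_k^2=O(L^2J_*)$.

For large $K_2$ this index is still in the window. There, (14) and (21) give

$$
J_*\le J_k\le\alpha_k\sum(P_k+P_{k+1})\bar p_k^2=O(\vartheta J_*),
$$

which is a contradiction for small $\vartheta$. ∎

**Counting the windows.** Let $G_k=g(z_k)-g(z^*)$. We claim that

$$
G_k\le J_k+2\gamma\|\nabla g_k\|_1.\tag{22}
$$

Drop the index $k$. Put $U=\log\sum_ie^{u_i}$ and $V=\log\sum_je^{v_j}$, and define $U^*,V^*$ likewise at $z^*$. Since $C\in[0,1]^{n\times n}$, the number $u_i-u_i^*$ is within $\gamma$ of $\log(r_i(P)/r_i)-(V-V^*)$. The analogous statement holds for $v_j-v_j^*$. By convexity,

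$$
G\le\langle\nabla g,z-z^*\rangle\le J+\gamma\|\nabla g\|_1-(\|P\|_1-1)(U+V-U^*-V^*).
$$

The last factor is within $\gamma$ of $\log\|P\|_1$. Since $(x-1)\log x\ge0$ and $|\|P\|_1-1|\le\|\nabla g\|_1$, (22) follows.

Divide the run into consecutive windows, and let $x$ be the value of $G/\gamma$ at the end of a window. By (16), (22) and the monotonicity of $G$, we have $J_*=\Omega(\max\{\delta^2,\min(x,x^2)\})$. By Lemma A.4, that window reduces $G/\gamma$ by

$$
\Omega\left(\frac{\max\{\delta^2,\min(x,x^2)\}}{\gamma L^2}\right).
$$

Hence $O(\gamma L^3)$ windows end with $x>1$. For each $j\ge0$ with $2^{-j}\ge\delta$, there are $O(\gamma L^22^j)$ windows that end with $x\in(2^{-j-1},2^{-j}]$. Finally, $O(\gamma L^2/\delta)$ windows end with $x\le\delta$. Each window has length $O(L)$, so the total is $O(\gamma L^3(L+1/\delta))=O(L^4\gamma/\delta)$ iterations. ∎

### A.3 Proof of Theorem 4.4

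Asymptotic notation now refers to $\varepsilon\to0$. It is uniform in the allowed $\gamma_{\rm i}$, and constants may depend on $p$ and $q$. Write $\gamma_1=\gamma_{\rm i}$ and $\gamma_2=q\gamma_1$.

Let $\Gamma$ be the largest number of the form $\gamma_1q^j$, with $j$ an integer, that is at most $\log(1/\varepsilon)/(20\varepsilon)$. This will be the slow stage. For a large constant $K_1=K_1(p,q)$, put

$$
N=\lceil\Gamma^{K_1}\rceil,\qquad n=2N^2,\qquad
\delta=\frac{q^{p/2}\log n}{4\Gamma^p},\qquad\lambda=(\log n)^{-1/2}.
$$

The assumptions on $\gamma_1$ give

$$
\Gamma/\gamma_1\ge\varepsilon^{-1/2},\qquad\delta\Gamma/\gamma_1=o(1),\qquad(\log n)/\gamma_1^p=O(\lambda^2).\tag{23}
$$

Take $P^\circ,r^\circ,c^\circ$ from Proposition 4.3, with this $\delta$ and $\Lambda=\Gamma/4$.

**Step 1: marginals.** Replace index $i$ by a block of $n_i$ rows and $n_i$ columns. The four light blocks have size

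$$
n_0=N\big\lceil N\lambda\delta^2\gamma_1^p/\log n\big\rceil,
$$

and the two heavy blocks have size $N^2-2n_0$. Put $\nu_i=n_i/n$. By (23), $\nu_0=o(\delta)$ and $\nu_0/\delta^2\to\infty$.

For a trial value $H\in[\log n-1,\log n]$, put $\varepsilon_*=H/\Gamma^p$. Give the blocks the total masses

$$
r_i=\frac{r_i^\circ-\varepsilon_*\nu_i/4}{1-\varepsilon_*/4},\qquad
c_i=\frac{c_i^\circ-\varepsilon_*\nu_i/4}{1-\varepsilon_*/4},
$$

spread uniformly within each block. These masses are positive. Both distributions are within $O(\delta)$ of the uniform distribution in KL divergence. Their smaller entropy is therefore a continuous function of $H$ with values in $[\log n-1,\log n]$. Choose a fixed point, so that $H=H_{\min}$.

The smoothed block masses at $\Gamma$ are now exactly $r^\circ,c^\circ$. Also $\varepsilon_{\rm d}(\gamma_1)=O(\lambda^2)$ and $\varepsilon_{\rm d}(\gamma_1)\nu_0=\Theta(\lambda\delta^2)$. For every $\gamma\in[\gamma_1,\Gamma]$, it follows that

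$$
\tilde r_i+\tilde c_i=r_i^\circ+c_i^\circ+o(\delta^2),\qquad
\tilde r_i-\tilde c_i=(1+o(1))(r_i^\circ-c_i^\circ).\tag{24}
$$

For light $i$, we have $\tilde r_i=\tilde c_i=r_i+\varepsilon_{\rm d}(\nu_0-r_i)/4$, and hence

$$
\lambda_i:=\log\frac{\tilde r_i(\gamma_1)}{\tilde r_i(\gamma_2)}=\Theta(\lambda),\qquad\lambda_i>0.\tag{25}
$$

**Step 2: costs.** Give block $(i,j)$ the base cost $C^{\rm b}_{ij}=\frac12$ if $i,j$ lie in one cluster, and $C^{\rm b}_{ij}=1$ otherwise. Tile the block with $N\times N$ squares. On the diagonal of each square, replace the base cost by a *cheap cost*

$$
C'_{ij}\in\begin{cases}[\frac12-\gamma_1^{-1},\ \frac12]&(i,j)\text{ inner},\\[2pt]
[\frac23,\ 1]&(i,j)\text{ outer}.\end{cases}\tag{26}
$$

We choose $C'$ in Step 4. Until then, all estimates are uniform over the box (26).

In every row and column of a block, the fraction of cheap entries is $1/N$. Consequently all dual iterates are constant on blocks. Put $U_i=u_i+\log n_i$ and $V_i=v_i+\log n_i$. The block masses of the plan are

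$$
P_{ij}=e^{U_i+V_j}\mathcal K_{ij}(\gamma),\qquad
\mathcal K_{ij}(\gamma)=(1-N^{-1})e^{-\gamma C^{\rm b}_{ij}}+N^{-1}e^{-\gamma C'_{ij}}.
$$

Summing over blocks preserves Sinkhorn directions, gradient norms and the inner products in (3). The run is thus the run of a $6\times6$ problem with kernel $\mathcal K(\gamma)$, started at $(U,V)=(\log\tilde r,\log\tilde c)$.

**Step 3: the first two stages.** For now, perform exactly one PNCG iteration in each of stages 1 and 2. Step 5 will show that the algorithm does the same.

At $\gamma\in\{\gamma_1,\gamma_2\}$, (26) and $\gamma_1\gg\log N$ give

$$
\mathcal K_{ij}(\gamma)=e^{-\gamma/2}\big(\mathbf 1\{i,j\text{ lie in one cluster}\}+O(1/N)\big).
$$

At all points considered below, differences among the $U_i$, and among the $V_j$, are $O(\log(1/\delta))$ with constants independent of $K_1$. For large $K_1$, the $O(1/N)$ terms therefore change each marginal by a relative error $O(\delta^5)$. We absorb these errors in the estimates.

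Fix a stage $t\in\{1,2\}$ and a cluster $S$. Let $\tilde r_S,\tilde c_S$ be its total smoothed masses. Write the starting point on $S$ as

$$
U_i=\log\tilde r_i+u_S+\zeta_i,\qquad V_i=\log\tilde c_i+v_S+\zeta_i',
$$

with $\zeta_i=\zeta_i'=0$ for $i\in\{A,B,3\}$. Put

$$
\xi_S=u_S+v_S-\gamma_t/2+\tfrac12\log(\tilde r_S\tilde c_S),\qquad
\chi_S=\tfrac12\log(\tilde r_S/\tilde c_S),
$$

and define $\xi^{(1)}=-\gamma_1/2-\log2$ and $\xi^{(2)}=(q-1)\log2$. We will use the following properties of the starting point:

$$
\begin{gathered}
\zeta_i,\zeta_i'=O(\lambda),\qquad u_S-v_S=O(\delta),\\
\xi_S=\xi^{(t)}+O(\delta^2)\ \text{ for the two heavy clusters},\qquad
\xi_{\{3\}}=O\big(|\xi^{(t)}|\log(1/\delta)\big).
\end{gathered}\tag{27}
$$

They hold at stage 1, where $u_S=v_S=\zeta_i=\zeta_i'=0$. We verify them for stage 2 below.

Only indices of mass $O(\delta^2)$ have nonzero $\zeta_i$ or $\zeta_i'$. The row and column components of the Sinkhorn direction are therefore

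$$
-\zeta_i-\xi_S+\chi_S+o(\delta^2),\qquad-\zeta_j'-\xi_S-\chi_S+o(\delta^2).
$$

After a step $\alpha\in[0,1]$, the entries within $S$ satisfy

$$
\log P_{ij}=\log\frac{\tilde r_i\tilde c_j}{\sqrt{\tilde r_S\tilde c_S}}+(1-2\alpha)\xi_S+(1-\alpha)(\zeta_i+\zeta_j')+o(\delta^2).\tag{28}
$$

Parametrize steps near $\frac12$ by $(1-2\alpha)\xi^{(t)}=\kappa\delta^2$, with $\kappa$ bounded. Let $m_S$ be the mass of the plan within $S$. The derivative of $g$ along the search line is

$$
-\sum_S\Big[\xi_S(2m_S-\tilde r_S-\tilde c_S)+\chi_S(\tilde r_S-\tilde c_S)\Big]+o\big(\delta^2|\xi^{(t)}|\big).
$$

For each heavy cluster, (24) and (28) give

$$
2m_S-\tilde r_S-\tilde c_S=(\kappa-\tfrac12+o(1))\delta^2,\qquad
\chi_S(\tilde r_S-\tilde c_S)=(1+o(1))\delta^2.
$$

The starter contributes $O(\delta^4|\xi^{(t)}|\log^2(1/\delta))$. Hence the derivative equals

$$
-2\delta^2\xi^{(t)}\Big(\kappa-\frac12+\frac1{\xi^{(t)}}+o(1)\Big).
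$$

It changes sign in this range, so by convexity the exact step has

$$
\kappa=\kappa_t=\frac12-\frac1{\xi^{(t)}}+o(1).\tag{29}
$$

The step changes $u_S-v_S$ by $O(\delta)$. Its output therefore satisfies

$$
U_i-\gamma_t/4=\log\tilde r_i-\tfrac14\log(\tilde r_S\tilde c_S)+\zeta_i/2+O(\delta),\tag{30}
$$

and the analogous formula holds for $V_i$.

We now check (27) at stage 2. Up to $O(\delta^5)$, the first step and its extrapolation add constants to $U$ and $V$ on each cluster. Rewriting the result in terms of the new smoothed marginals gives $\zeta_i,\zeta_i'=\lambda_i+O(\delta)$ for the oscillators, and $u_S-v_S=O(\delta)$. For heavy $i$, the quantity $U_i+V_i-\gamma/2$ is $-2\log2+O(\delta^2)$ at $(z^{(0)},0)$ and $-\log2+O(\delta^2)$ at $(z^{(1)},\gamma_1)$. Linear extrapolation gives $\xi_S=(q-1)\log2+O(\delta^2)$. For the starter, both values are $O(\log(1/\delta))$. This proves (27).

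Let $(U(\gamma),V(\gamma))$ be the affine function through the two outputs. Define

$$
Q_{ij}(\gamma)=e^{U_i(\gamma)+V_j(\gamma)-\gamma/2},\qquad\psi(\gamma)=\frac{\gamma-\gamma_1}{\gamma_2-\gamma_1}.
$$

For heavy $i=j$, the first term of (28) is $-\log2+O(\delta^2)$. By (24), it changes by only $o(\delta^2)$ between the two stages. By (29), $\kappa_2-\kappa_1=-1/((q-1)\log2)+o(1)$. Consequently, for $\gamma\in[\gamma_1,\Gamma]$,

$$
\log Q_{ii}(\gamma)=-\log2+O(\delta^2)-\Theta(\delta^2)\,\psi(\gamma)\qquad(i=A,B).\tag{31}
$$

Similarly, (23), (25) and (30) show that each of $U_i(\Gamma)-\Gamma/4$ and $V_i(\Gamma)-\Gamma/4$ is

$$
O(1)\ \text{ for heavy }i,\qquad-\Theta\big(\lambda\psi(\Gamma)\big)\ \text{ for light }i.\tag{32}
$$

For light $i$, we used that (30) decreases by $\lambda_i/2+O(\delta)$ between the stages, and that $\lambda\psi(\Gamma)\gg\log n$.

**Step 4: choosing the cheap costs.** The block masses at $(U(\Gamma),V(\Gamma))$ equal $P^\circ$ exactly when

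$$
C'_{ij}=\frac12-\frac1\Gamma\log\left[N\left(\frac{P_{ij}^\circ}{Q_{ij}(\Gamma)}-(1-N^{-1})e^{\Gamma(1/2-C^{\rm b}_{ij})}\right)\right].\tag{33}
$$

The right side depends on $C'$ through $Q(\Gamma)$. We check that it is well defined and lies in the box (26).

- For $(A,A)$ and $(B,B)$, Proposition 4.3 and (31) show that the expression in round brackets is $\Theta(\delta^2\psi(\Gamma))$. By (23), it lies between $\delta^2$ and $\delta$. For large $K_1$, the logarithm in (33) lies in $[\frac12\log N,\log N]$, and $\log N=o(\Gamma/\gamma_1)$.
- Every other inner pair contains a light index, and $\delta^4\le P^\circ_{ij}\le1$. By (32), the logarithm is positive and equals $\Theta(\lambda\psi(\Gamma))=o(\Gamma/\gamma_1)$.
- For an outer pair, $P^\circ_{ij}/Q_{ij}(\Gamma)=e^{-\Gamma/4+o(\Gamma)}$, which dominates $e^{-\Gamma/2}$. The right side of (33) is $\frac34+o(1)$.

The two exact line searches have unique minimizers, which depend continuously on $C'$. The right side of (33) is thus a continuous map of the box into itself. Choose $C'$ to be a fixed point, which exists by Brouwer's theorem. This completes the instance, which does not depend on $\gamma_{\rm f}$.

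**Step 5: the run is long if $\gamma_{\rm f}\ge\Gamma$.** Along the affine path $(U(\gamma),V(\gamma))$, each block mass is a positive combination of two exponentials in $\gamma$, and hence convex. On $[\gamma_1,\Gamma]$ it is at most the larger of its endpoint values. By (28) and Proposition 4.3, the masses $P_{AA},P_{BB}$ are at most $\frac12+O(\delta^2)$, and all others are $O(\delta^2)$.

By (23) and (31), the two heavy masses are also at least $\frac12-o(\delta)$. With (24), this gives $\|\nabla g\|_1=(2+o(1))\delta$ along the whole path. The tolerances satisfy

$$
\frac{\varepsilon_{\rm d}(\Gamma/q)}2=(2+o(1))\,q^{p/2}\delta,\qquad
\frac{\varepsilon_{\rm d}(\Gamma)}2=(2+o(1))\,q^{-p/2}\delta.
$$

By (27), stages 1 and 2 start with gradient norm bounded away from zero, while their tolerances are $o(1)$. After one iteration, each is on the affine path and within its tolerance. Each therefore takes exactly one iteration, as Step 3 assumed. Every later stage before $\Gamma$ starts on the path and accepts its warm start.

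The stage at $\Gamma$ thus starts with block masses $P^\circ$ and smoothed marginals $r^\circ,c^\circ$. Its tolerance is below $2\delta-O(\delta^2)$. By Proposition 4.3, its number of iterations is

$$
\Omega(\Gamma/\delta)=\Omega\big(\Gamma^{1+p}/\log n\big)=\Omega\big(H_{\min}^p/\varepsilon^{1+p}\big).
$$

**Step 6: the output is inaccurate if $\gamma_{\rm f}<\Gamma$.** The final potentials are constant on blocks. By the first case of Step 4,

$$
N^{-1}e^{\gamma_{\rm f}(1/2-C'_{AA})}\le N^{-1}e^{\Gamma(1/2-C'_{AA})}\le\delta.
$$

Cheap entries therefore carry less than half of the mass of block $(A,A)$. Rounding multiplies each block by a constant and adds a nonnegative constant to its entries. The output $\widehat P$ thus has the same property, and each of its blocks has equal row sums and equal column sums.

Suppose that block $(A,A)$ of $\widehat P$ has mass at least $\frac14$. Move all of this mass uniformly onto the cheap entries of the block. The marginals are unchanged, and the cost falls by at least

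$$
\frac18\Big(\frac12-C'_{AA}\Big)\ge\frac{\log N}{16\Gamma}>\varepsilon.
$$

Otherwise, blocks $(A,B)$ and $(B,A)$ each have mass at least $\frac15$. Remove mass $\frac15$ proportionally from each, and add mass $\frac15$ uniformly to each of $(A,A)$ and $(B,B)$. The marginals are again unchanged, and the cost falls by at least $\frac25(\frac23-\frac12)=\frac1{15}>\varepsilon$.

In both cases the optimality gap of $\widehat P$ exceeds $\varepsilon$. ∎
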